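# Undersmoothing in one-step smoothing splines instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step smoothing splines estimator of an instrumental regression is consistent when its penalty satisfies $\lambda\to0$ and $n\lambda\to\infty$. As $\lambda\downarrow0$ in a given sample, it interpolates the data and ignores the instruments. We ask what it estimates in between. Over a range of penalties spanning several powers of $n$, its integrated squared error converges to an explicit positive constant, while its local averages remain consistent for those of the causal function. With the Laplace weight, a smooth design with uniform marginals, and $\lambda=n^{-\kappa}$, the error tends to zero if $0<\kappa\le1$, to three fifths of the error variance if $1<\kappa<6$, and to infinity if $\kappa>6$. We find the constant for general designs, any number of instruments and every Matérn weight. We also find the exact order of the penalty at which consistency is lost in mildly ill-posed models.

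## 1 Introduction

Let an outcome $Y$, a scalar endogenous regressor $Z$ and instruments $W\in\mathbb R^p$ be related by
$$Y=g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0.\tag{1.1}$$
Most estimators of $g_0$ start by estimating conditional expectations given $W$, see Newey and Powell (2003), Hall and Horowitz (2005) and Darolles et al. (2011). Beyhum, Lapenta and Lavergne (2025), hereafter BLL, remove that stage. For a fixed weight function $\omega$, their estimator $\hat g$ minimizes
$$M_n(g)+\lambda\int_0^1 g''(z)^2dz,\qquad M_n(g)=\frac1{n^2}\sum_{i,j}(Y_i-g(Z_i))(Y_j-g(Z_j))\,\omega(W_i-W_j).\tag{1.2}$$
Related one-step methods are studied by Zhang et al. (2023), Florens and Lapenta (2023) and Girard and Lapenta (2026).

BLL prove consistency when $\lambda\to0$ and $n\lambda\to\infty$, and the inference theory of Girard and Lapenta (2026) keeps these conditions. Smaller penalties do arise: inference calls for undersmoothing, and the cross-validation grid of BLL goes down to $n\lambda=0.002$. At the end of the path, $\hat g$ is the natural spline through the points $(Z_i,Y_i)$, which does not involve $W$. Where along this path does consistency stop, and what replaces it? One might expect the variance to explode, or the estimator to drift towards $E[Y|Z]$.

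For a long stretch, neither happens. Take one instrument and the Laplace weight that BLL use in practice. Suppose that $(Z,W)$ has an infinitely differentiable density with uniform marginals, that completeness holds, and that $\lambda=n^{-\kappa}$. Our results give
$$\int_0^1(\hat g-g_0)^2\ \xrightarrow{\ P\ }\ \begin{cases}0,&0<\kappa\le1,\\[2pt] \tfrac35\,E[\varepsilon^2],&1<\kappa<6,\\[2pt] \infty,&\kappa>6.\end{cases}\tag{1.3}$$
We call the middle range the *plateau*. It has three notable features. First, its height does not depend on $\lambda$, on $g_0$, on the strength of the instrument or on the degree of endogeneity. Second, the instrument keeps working there: the integral of $\hat g$ over any interval converges to that of $g_0$. Third, it leaves an observable trace, since the penalty accounts for asymptotically one fifth of the minimized criterion.

Two lines of earlier work are close in spirit. With many weak moment conditions, the sampling noise of the moments can enter the probability limit of a finite-dimensional estimator, see Bekker (1994) and Han and Phillips (2006). Here the data distribution is fixed and identified, and the penalty creates the weak moments. In regression without instruments, Hastie et al. (2022) and Cheng and Montanari (2024) compute exact risks of ridge and interpolating estimators. Mallinar et al. (2022) call a finite positive limiting risk "tempered", and predict heuristically an excess risk of $(r-1)E[\varepsilon^2]$ for kernel interpolation with eigenvalues $j^{-r}$. Our constant tends to their value for $r=4$ as $\omega$ becomes smoother. Its algebraic form matches the ridge formulas of Atanasov et al. (2024) for Gaussian designs with correlated observations. These results do not cover (1.2), and on the plateau $\hat g$ is far from interpolating. We know of no earlier limit for the error of a nonparametric instrumental estimator in this regime.

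Section 2 rewrites the estimator as the solution of a rescaled linear system. Section 3 states the main result, and Section 4 locates the two ends of the plateau. Section 5 lists what remains open. Proofs are in the appendices.

## 2 The estimator

### 2.1 General formulation

The sample is i.i.d., with $Z\in[0,1]$ and $W\in[0,1]^p$. We write $E_n$ for sample means, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. Applied to an operator, $\|\cdot\|$ is the operator norm. The minimum in (1.2) is over the Sobolev space $\mathcal G=H^2[0,1]$.

**Assumption 2.1.** *$\omega(w)=(2\pi)^{-p}\int e^{\mathbf i w^\top t}\varphi(t)\,dt$, where $\varphi$ is even, continuous and positive, and $|t|^{p\beta}\varphi(t)\to c_\omega\in(0,\infty)$ as $|t|\to\infty$, for some $\beta>1$.*

All Matérn functions qualify. For $\omega(w)=e^{-c|w|}$ we have $\beta=1+1/p$, so $\beta=2$ for the Laplace weight with one instrument.

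Let $\mathcal F$ be the reproducing kernel Hilbert space of $\omega$ on the cube. Its squared norm $\|v\|_\omega^2$ is the minimum of $(2\pi)^{-p}\int|\tilde v|^2/\varphi$ over extensions of $v$ to $\mathbb R^p$, where $\tilde v$ is the Fourier transform. Hence $\mathcal F=H^{p\beta/2}([0,1]^p)$ with equivalent norms.

When the $Z_i$ are distinct and the $W_i$ are distinct, $\hat g$ is unique and is a natural cubic spline with knots $Z_i$ (BLL, Proposition 2.1). Put $\rho=E_n[(Y-\hat g(Z))\,\omega(W-\cdot)]$, so that $M_n(\hat g)=\|\rho\|_\omega^2$. The reproducing property and the first-order condition give, for $\psi\in\mathcal F$ and $h\in\mathcal G$,
$$\langle\rho,\psi\rangle_\omega=E_n[(Y-\hat g(Z))\psi(W)],\qquad \lambda\langle\hat g'',h''\rangle=E_n[h(Z)\rho(W)].\tag{2.1}$$

### 2.2 A rescaled linear system

Define
$$J=\Big(\frac{c_\omega}{n\lambda}\Big)^{1/(\beta+3)},\qquad \delta=\sqrt{J/n}.$$
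The number $J$ acts as a cut-off frequency, and $J\to\infty$ exactly when $n\lambda\to0$. Equip pairs $x=(u,v)\in\mathcal G\times\mathcal F$ with the Hilbert norm
$$|x|^2=\|u\|^2+\|v\|^2+J^{-4}\|u''\|^2+c_\omega J^{-\beta}\|v\|_\omega^2 .$$
We use matrix notation in this space, so $x^\top y$ is the inner product. Define symmetric operators and vectors by
$$x^\top S_1[\tau]x=\int\tau u^2,\qquad x^\top D_1x=J^{-4}\|u''\|^2,\qquad a(z)^\top x=u(z)/\sqrt J,$$
$$x^\top S_2[\tau]x=\int\tau v^2,\qquad x^\top D_2x=c_\omega J^{-\beta}\|v\|_\omega^2,\qquad b(w)^\top x=v(w)/\sqrt J.$$
Let $S=S_1[1]+S_2[1]$ and $D=D_1+D_2=I-S$. With $a_i=a(Z_i)$ and $b_i=b(W_i)$, set
$$U_i=\delta(b_ia_i^\top-a_ib_i^\top),\qquad H=D+\sum_{i=1}^nU_i,\qquad \zeta=n^{-1/2}\sum_{i=1}^n\varepsilon_ib_i .$$
Since $\lambda=\delta^2c_\omega J^{-\beta-4}$, equations (2.1) say that $\hat x=\big(\hat g-g_0,\ \rho/(\delta c_\omega J^{-\beta})\big)$ solves
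$$H\hat x=\zeta+\zeta_0,\tag{2.2}$$
where $\zeta_0^\top(h,\psi)=-J^{-4}\langle g_0'',h''\rangle$, so that $|\zeta_0|\le J^{-2}\|g_0''\|$. Moreover,
$$\frac{\lambda\|\hat g''\|^2}{M_n(\hat g)}=\frac{J^{-4}\|\hat g''\|^2}{\hat x^\top D_2\hat x}.\tag{2.3}$$
The advantage of (2.2) is that each observation enters $H$ through a small skew-symmetric operator of rank two.

## 3 Asymptotic analysis

**Assumption 3.1.** *Model (1.1) holds with $g_0\in\mathcal G$ and $0<E[\varepsilon^4]<\infty$. The pair $(Z,W)$ has a continuous density $f$ on $[0,1]^{1+p}$, and the marginal densities of $Z$ and $W$ are positive.*

Let $(Th)(w)=\int f(z,w)h(z)\,dz$. Denote its adjoint by $T^*$ and its singular values by $s_1\ge s_2\ge\cdots$.

**Assumption 3.2.** *$T$ is injective on $L^2[0,1]$.*

This is the usual completeness condition. We need no source condition, and heteroskedasticity is unrestricted.

The design enters our result through the positive continuous function $\ell$ on $[0,1]^p$ that solves
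$$\ell=\Big\{T\big[(T^*\ell)^{-3/4}\big]\Big\}^{-(\beta-1)/\beta}.\tag{3.1}$$
It exists and is unique. Indeed, $T$ and $T^*$ do not increase the complete metric $\sup|\log\ell-\log\ell'|$, so the right-hand side is a contraction with constant
$$\gamma=\frac34\cdot\frac{\beta-1}{\beta}.$$
If $Z$ and $W$ have uniform marginals, then $\ell=1$.

**Theorem 3.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold. Suppose that*
$$J\to\infty,\qquad J(\log n)^4/n\to0,\tag{3.2}$$
$$n\,s^2_{\lceil\theta J\rceil}/J\to0\quad\text{for every }\theta>0.\tag{3.3}$$
*Then the following limits hold in probability.*

*(a)* $\displaystyle\iint(\hat g(z)-g_0(z))^2\,\ell(w)f(z,w)\,dz\,dw\ \to\ \frac{3(\beta-1)}{\beta+3}\,E[\ell(W)\varepsilon^2]$.

*(b) $\langle h_n,\hat g-g_0\rangle\to0$ for every deterministic sequence $(h_n)$ bounded in $L^2[0,1]$.*

*(c)* $\displaystyle\frac{\lambda\|\hat g''\|^2}{M_n(\hat g)+\lambda\|\hat g''\|^2}\ \to\ \frac{\beta-1}{\beta+3}$.

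Condition (3.2) means that $n^{-\beta-4}(\log n)^{4\beta+12}\ll\lambda\ll n^{-1}$. Condition (3.3) says that only $o(J)$ singular values stand out from the sampling noise. Since $T$ is Hilbert–Schmidt, $s_j^2=o(1/j)$, so (3.3) holds whenever $\lambda=O(n^{-(\beta+5)/2})$. Thus *every* design satisfying our assumptions has a plateau. If $f$ is infinitely differentiable, $s_j$ decays faster than any power, and the theorem covers $\lambda=n^{-\kappa}$ for all $1<\kappa<\beta+4$.

The constant in (a) is $\gamma/(1-\gamma)$. For $\omega(w)=e^{-c|w|}$ it equals $3/(4p+1)$. Informally, it arises as follows. In (2.1), residuals are smoothed along $W$ to form $\rho$, and the values $\rho(W_i)$ are smoothed along $Z$ to form $\hat g$. Observations that are very close in $Z$ are rarely very close in $W$, so each smoother receives the output of the other as fresh noise. One round trip multiplies the variance by $\gamma$. With uniform marginals, the squared error $Q$ therefore solves $Q=\gamma(E[\varepsilon^2]+Q)$.

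Part (b) shows that the error is pure oscillation, with no asymptotic endogeneity bias. Together with (a), it implies that $\|\hat g'\|\to\infty$ in probability, because bounded sets of $H^1$ are relatively compact in $L^2$. The ratio in (c) is computed from the data, and its limit involves no unknown quantity.

## 4 Choice of regularization parameter

We first determine which penalties are safe when nothing is known about the design.

**Theorem 4.1.** *Let Assumption 2.1 hold and $\lambda\to0$.*

*(a) If $\liminf n\lambda>0$, then $\hat g$ and $\hat g'$ are uniformly consistent under Assumptions 3.1 and 3.2.*

*(b) If $\liminf n\lambda=0$ and $J(\log n)^4/n\to0$, there is a positive analytic density $f$, satisfying Assumption 3.2, for which $\|\hat g-g_0\|$ does not tend to zero in probability. This holds for every $g_0$ and every error distribution allowed by Assumption 3.1.*

So the condition of BLL can be relaxed to include $\lambda=c/n$, but not further. For a given design there can be more room. Let $p=1$, $e_0=1$, $e_j(z)=\sqrt2\cos(\pi jz)$, and $\|h\|_r^2=\sum_{j\ge0}(1+j)^{2r}\langle h,e_j\rangle^2$. We impose a link condition, of the kind used by Chen and Reiss (2011), on both $T$ and $T^*$.

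**Assumption 4.1.** *$p=1$ and, for some $\alpha>0$, the norms $\|Th\|$, $\|T^*h\|$ and $\|h\|_{-\alpha}$ are equivalent on $L^2[0,1]$.*

An example is $f(z,w)=1+c\sum_{j\ge1}j^{-\alpha}e_j(z)e_j(w)$ with $\alpha>1$ and small $c>0$.

**Theorem 4.2.** *Let Assumptions 2.1, 3.1 and 4.1 hold, with $\lambda\to0$ and $J(\log n)^4/n\to0$. Put*
$$\lambda^*=n^{-1-(\beta+3)/(2\alpha+1)}.$$
*If $\lambda/\lambda^*\to\infty$, then $\|\hat g-g_0\|=o_P(1)$. If $\lambda/\lambda^*\to0$, the conclusions of Theorem 3.1 hold.*

For the Laplace weight, the lower limit on $\lambda$ in (3.2) is also sharp, up to the logarithmic factor.

**Theorem 4.3.** *Let $p=1$ and let $\omega$ be a positive multiple of $e^{-c|w|}$. Under Assumptions 3.1 and 3.2, if $n^6\lambda\to0$, then $\|\hat g-g_0\|\to\infty$ in probability.*

Theorems 4.1(a), 3.1 and 4.3 give the three lines of (1.3).

## 5 Concluding remarks

Moderate undersmoothing is less harmless for the one-step spline than for an ordinary smoothing spline, since consistency can fail while the cut-off frequency grows arbitrarily slowly. The error then stays at a fixed height until that frequency is nearly of order $n$.

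We have not described the two transitions, at $\lambda\asymp\lambda^*$ and in the logarithmic window above $n^{-6}$. Analytic weights such as the Gaussian fall outside Assumption 2.1, and data-driven penalties are not covered. Finally, $J$ is a small power of $1/(n\lambda)$, so the limits may be approached slowly. We have not examined this numerically.

## Appendix A: Proof of Theorem 3.1

We add a ridge $\eta S$ to $H$ and analyze the resulting system by leaving out one observation. This is a standard route to deterministic equivalents for random matrices, see Hachem et al. (2007). Step 1 collects preliminary bounds. Step 2 treats the inverse operator and Step 3 the endogeneity term. Steps 4 and 5 treat quadratic forms of the solution, and Step 6 removes the ridge. Lemmas C.1 and C.2 are in Appendix C.

Constants $c,C$ do not depend on $n$. In Steps 2–5, $\eta\in(0,1)$ is fixed and they may depend on it. The symbols $Z,W,\varepsilon,a,b,U$ refer to the first observation, and $E_1$ integrates over that observation only.

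**Step 1.** Agmon's inequality $\|v\|_\infty\le C\|v\|^{1-1/\beta}\|v\|_\omega^{1/\beta}$ gives $|b(w)|\le C$. Likewise $|a(z)|\le C$, so $\|U\|\le C\delta$. As $f$ is bounded,
$$E[h(Z)\psi(W)]\le C\int h\int\psi\qquad\text{for }h,\psi\ge0.\tag{A.1}$$
We have $J\int a(z)a(z)^\top dz+J\int b(w)b(w)^\top dw=S\le I$ and $n\delta^2=J$. Hence $\operatorname{tr}S\le CJ$ and, for deterministic vectors $q,q'$ and operators $K$,
$$nE|Uq|^2\le C|q|^2,\qquad nE(q'^\top Uq)^2\le\frac{C|q|^2|q'|^2}J,\qquad E(a^\top Kb)^2\le\frac{C\|K\|^2}J.\tag{A.2}$$

Write $H=D+A+N$, where $A=nE[U]$ and $N$ is centered. Then
$$(h,\psi)^\top A(u,v)=\delta^{-1}\big(\langle Tu,\psi\rangle-\langle Th,v\rangle\big).$$
By (3.3) and a diagonal argument, there are integers $r_n=o(J)$ with $s_{r_n}=o(\delta)$. Truncating the singular value decomposition of $T$ gives skew-symmetric operators $A_0,A_1$ with
$$A=A_0+A_1,\qquad \operatorname{rank}A_0=o(J),\qquad\|A_1\|=o(1).\tag{A.3}$$

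Call a deterministic sequence of operators *negligible* if it is the sum of a sequence of norm $o(1)$ and a bounded sequence of rank $o(J)$. Multiplication by bounded sequences preserves this property. For negligible $K$, the singular value decomposition gives
$$\int|a(z)^\top Ka(z)|\,dz+\int|b(w)^\top Kb(w)|\,dw\to0.$$
If $P\ge\eta I$ is symmetric, then $P$ plus any skew-symmetric operator has an inverse of norm at most $1/\eta$, whose quadratic form is nonnegative. Adding first $A_1$ and then $A_0$ shows that $(P+A)^{-1}-P^{-1}$ is negligible.

For $t>0$ let
$$F_1(t)=\frac1{2\pi}\int_{\mathbb R}\frac{ds}{t+s^4}=F_1(1)\,t^{-3/4},\qquad F_2(t)=\frac1{(2\pi)^p}\int_{\mathbb R^p}\frac{ds}{t+|s|^{p\beta}}=F_2(1)\,t^{-(\beta-1)/\beta}.$$
For $\eta\ge0$, the contraction argument used for (3.1) gives a unique positive continuous solution of
$$\tau_1=T^*\ell_\eta,\qquad\tau_2=TF_1(\eta+\tau_1),\qquad\ell_\eta=F_2(\eta+\tau_2).\tag{A.4}$$
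The contraction constant is at most $\gamma$ for every $\eta$, so the solution is continuous in $\eta$ for the uniform norm. By homogeneity, $\ell_0$ is a constant multiple of $\ell$. For $\eta>0$ set
$$\Sigma_1=S_1[\eta+\tau_1],\quad\Sigma_2=S_2[\eta+\tau_2],\quad R=(D+\Sigma_1+\Sigma_2)^{-1},\quad\bar G=(R^{-1}+A)^{-1}.$$

**Step 2.** Let $G=(H+\eta S)^{-1}$ and $G_1=(H-U+\eta S)^{-1}$. Both have norm at most $1/\eta$, and $G_1$ is independent of the first observation. Also $\|G-G_1\|\le C\delta$ and
$$G=G_1-G_1UG_1+G_1UGUG_1.\tag{A.5}$$
For unit vectors $q,q'$, the Efron–Stein inequality and (A.2) give
$$\operatorname{Var}(q'^\top Gq)\le nE\big(q'^\top(G-G_1)q\big)^2\le C(J^{-1}+\delta^2).\tag{A.6}$$
The same variance bound then holds for $G_1$.

Taking expectations in $(H+\eta S)G=I$ gives $I=(D+\eta S)E[G]+nE[UG]$. Insert (A.5). By (A.2) and the Cauchy–Schwarz inequality, its last term contributes $O(\delta)$ in norm, so
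$$I=(D+\eta S+A)E[G_1]-nE[UG_1UG_1]+O(\delta).\tag{A.7}$$
Next,
$$-nUG_1U=J\big[(b^\top G_1b)\,aa^\top+(a^\top G_1a)\,bb^\top-(a^\top G_1b)\,ba^\top-(b^\top G_1a)\,ab^\top\big].$$
Under $E_1$, the last two terms have norm $O(J^{-1/2})$, by (A.1) and (A.2). Define the bounded nonnegative functions $d_1(z)=a(z)^\top E[G_1]a(z)$ and $d_2(w)=b(w)^\top E[G_1]b(w)$, and put
$$V_n=S_1[T^*d_2]+S_2[Td_1]=JE\big[d_2(W)aa^\top+d_1(Z)bb^\top\big].$$
By (A.1),
$$\big\|nE_1[UG_1U]+V_n\big\|\le C\int|a(z)^\top G_1a(z)-d_1(z)|\,dz+C\int|b(w)^\top G_1b(w)-d_2(w)|\,dw+\frac C{\sqrt J}.$$
The right-hand side is bounded, and it tends to zero in mean by (A.6). Thus (A.7) yields
$$\big\|E[G_1]-(D+\eta S+V_n+A)^{-1}\big\|\to0.$$

The functions $T^*d_2$ and $Td_1$ are bounded and equicontinuous, because $f$ is uniformly continuous. Take any subsequence along which they converge uniformly, say to $\tau_1'$ and $\tau_2'$. Removing $A$ changes the last inverse by a negligible operator. Lemma C.1 therefore gives $d_1\to F_1(\eta+\tau_1')$ and $d_2\to F_2(\eta+\tau_2')$ in $L^1$. So $(\tau_1',\tau_2')$ solves (A.4) and equals $(\tau_1,\tau_2)$. Along the whole sequence we conclude that
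$$\sup_{|q|,|q'|\le1}E\big|q'^\top(G_1-\bar G)q\big|\to0,\qquad E\big|b^\top G_1b-\ell_\eta(W)\big|\to0,\tag{A.8}$$
$$E\big\|nE_1[UG_1U]+S_1[\tau_1]+S_2[\tau_2]\big\|^2\to0.\tag{A.9}$$

**Step 3.** Define the bounded vector $m$ by $m^\top(h,\psi)=E[\varepsilon\,\ell_\eta(W)h(Z)]$. We show that $|\bar Gm|\to0$.

The vector $\bar x=(\bar u,\bar v)=\bar Gm$ is bounded. Testing $(R^{-1}+A)\bar x=m$ against $(0,\psi)$, for a fixed $\psi\in\mathcal F$, gives $\langle\bar u,T^*\psi\rangle=O(\delta)$. Since $\mathcal F$ is dense in $L^2$ and $T$ is injective, $T^*\mathcal F$ is dense in $L^2[0,1]$. Hence $\bar u\to0$ weakly, and $\eta|\bar x|^2\le m^\top\bar x\to0$.

**Step 4.** Let $x=G\zeta$, and let $y=(u,v)=G_1(\zeta-n^{-1/2}\varepsilon b)$, which is independent of the first observation. Then
$$x=y+G\xi,\qquad \xi=n^{-1/2}\varepsilon b-Uy=n^{-1/2}\big[(\varepsilon-u(Z))\,b+v(W)\,a\big].$$
The vectors $\varepsilon_ib_i$ are centered with bounded fourth moments. So $E|x|^4+E|y|^4\le C$, and $nE_1|\xi|^2\le C(1+|y|^2)$.

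We have $(D+\eta S)x=\sum_i(n^{-1/2}\varepsilon_ib_i-U_ix)$, and the first summand equals $\xi-UG\xi$. By exchangeability, for any bounded deterministic sequence of operators $B$,
$$E[x^\top B(D+\eta S)x]=nE\big[(y+G\xi)^\top B(\xi-UG\xi)\big].\tag{A.10}$$
On the left, replacing $x$ by $y$ costs $O(n^{-1/2})$. On the right, the term $nE[\xi^\top G^\top BUG\xi]$ is $O(\delta)$. In the other terms, replacing $G$ by $G_1$ costs $O(\delta)$, by (A.2). Three terms remain.

(i) Since $E[\varepsilon b]=0$, we have $nE[y^\top B\xi]=-E[y^\top BAy]$.

(ii) We have
$$-nE_1[UG_1\xi]=nE_1[UG_1U]\,y+\sqrt J\,E_1\big[\varepsilon\{(b^\top G_1b)\,a-(a^\top G_1b)\,b\}\big].$$
By Hölder's inequality, the last term differs from $m$ in norm by at most
$$C\big\{E_1(b^\top G_1b-\ell_\eta(W))^4\big\}^{1/4}+C\big\{E_1(a^\top G_1b)^4\big\}^{1/4}.$$
This is bounded, and it is $o_P(1)$ by (A.2) and (A.8). With (A.9), we get
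$$-nE[y^\top BUG_1\xi]=-E\big[y^\top B(S_1[\tau_1]+S_2[\tau_2])y\big]+E[y^\top Bm]+o(1).$$

(iii) In $nE[\xi^\top G_1^\top B\xi]$, the terms containing both $a$ and $b$ tend to zero, by (A.1), (A.2) and Hölder's inequality. What remains is
$$E\big[(\varepsilon-u(Z))^2\,b^\top G_1^\top Bb\big]+E\big[v(W)^2\,a^\top G_1^\top Ba\big].$$

Now take $B=K\bar G$, with $K$ a bounded deterministic sequence. Then $|Bm|\to0$ by Step 3. By (A.8), and because $\bar G-R$ is negligible, replacing $G_1^\top K\bar G$ by $RKR$ changes the quadratic forms in (iii) by bounded amounts that tend to zero in mean. Given the other observations, the first change is a function of $W$, multiplied by at most $2\varepsilon^2+2u(Z)^2$. The second is a function of $Z$, multiplied by $v(W)^2$. So (A.1) and the fourth moment bounds justify the replacement, and (A.10) becomes
$$E[y^\top Ky]=E\big[(\varepsilon-u(Z))^2\,b^\top RKRb\big]+E\big[v(W)^2\,a^\top RKRa\big]+o(1).\tag{A.11}$$
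For the same reason, the two quadratic forms in (A.11) may be replaced by their $L^1$ limits.

First take $K=qq^\top$ with $|q|\le C$. It is negligible, so
$$E(q^\top y)^2\to0.\tag{A.12}$$
In particular, $E[\varepsilon\,\ell_\eta(W)u(Z)]=E[m^\top y]\to0$.

Next let $Q_k=E[y^\top\Sigma_ky]$ for $k=1,2$. Since $R$ is block diagonal, Lemma C.1 and (A.4) give
$$Q_1=\frac34\,E\!\int\tau_2v^2+o(1),\qquad Q_2=\frac{\beta-1}\beta\Big(E[\ell_\eta(W)\varepsilon^2]+E\!\int\tau_1u^2\Big)+o(1).\tag{A.13}$$
Finally, $RDR=R-R(\Sigma_1+\Sigma_2)R$, so the choices $K=D_1$ and $K=D_2$ give
$$E[y^\top D_1y]=\frac{Q_1}3+o(1),\qquad E[y^\top D_2y]=\frac{Q_2}{\beta-1}+o(1).\tag{A.14}$$

**Step 5.** For a bounded sequence of symmetric operators $K$,
$$x^\top Kx-y^\top Ky=2y^\top KG_1\xi+O\big(\delta|y||\xi|+|\xi|^2\big).$$
For any $q$ independent of the first observation, $E_1[\varepsilon^2(q^\top b)^2]\le C\{E_1(q^\top b)^4\}^{1/2}\le C|q|^2J^{-1/2}$. With (A.1), this gives
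$$nE_1(q^\top\xi)^2\le CJ^{-1/2}|q|^2(1+|y|^2).$$
Also $nE|\xi|^4\le C(1+JE|y|^4)/n\le C\delta^2$. The Efron–Stein inequality yields $\operatorname{Var}(x^\top Kx)\le C(J^{-1/2}+\delta^2)$. Hence
$$x^\top Kx=E[y^\top Ky]+o_P(1).\tag{A.15}$$

**Step 6.** Constants no longer depend on $\eta$. For small $\eta$, $\tau_1$ and $\tau_2$ are bounded away from zero. So $E\int\tau_1u^2=(1+O(\eta))Q_1$ and $E\int\tau_2v^2=(1+O(\eta))Q_2$. Letting $n\to\infty$ and then $\eta\to0$ in (A.13), the upper and lower limits agree, and
$$Q_1\to Q:=\frac\gamma{1-\gamma}E[\ell_0(W)\varepsilon^2]>0,\qquad Q_2\to\frac43Q.$$

By Lemma C.2, $\|H^{-1}\|\le C$ with probability tending to one. On that event, if $C\eta\le1/2$, then $|x|\le2C|\zeta|$ and
$$|\hat x-x|=|H^{-1}(\zeta_0+\eta Sx)|\le C|\zeta_0|+2C^2\eta|\zeta|.$$
Here $|\zeta|=O_P(1)$ and $|\zeta_0|\to0$. Since $\eta$ is arbitrarily small, (A.14) and (A.15) give, in probability,
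$$\int(T^*\ell_0)(\hat g-g_0)^2\to Q,\qquad\hat x^\top D_1\hat x\to\frac Q3,\qquad\hat x^\top D_2\hat x\to\frac{4Q}{3(\beta-1)}.$$
The first limit is (a). By (2.3) and $J^{-2}\|g_0''\|\to0$, the other two give $\lambda\|\hat g''\|^2/M_n(\hat g)\to(\beta-1)/4$, which is (c). Part (b) follows in the same way from (A.12), because the functional $(u,v)\mapsto\langle h_n,u\rangle$ has norm at most $\|h_n\|$. $\square$

## Appendix B: Additional proofs

**Proof of Theorem 4.1.** (a) Let $\mathcal Ah=E[h(Z)\omega(W-\cdot)]$ and let $\hat{\mathcal A}$ be its sample version. The latter is an average of bounded i.i.d. rank-one operators from $H^2$ to $\mathcal F$, so $\|\hat{\mathcal A}-\mathcal A\|=O_P(n^{-1/2})$. Also $M_n(g_0)=O_P(1/n)=O_P(\lambda)$.

Put $u=\hat g-g_0$. Comparing (1.2) at $\hat g$ and $g_0$ gives $\|u''\|=O_P(1)$ and $\|\hat{\mathcal A}u\|_\omega=o_P(1)$. The embedding $H^2\subset C^1$ is compact, and $\mathcal A$ is injective on $C^1$ because $T$ is injective and $\varphi>0$. By Ehrling's lemma, for every $\theta>0$,
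$$\|u\|_{C^1}\le\theta\|u\|_{H^2}+C_\theta\|\mathcal Au\|_\omega\le(\theta+o_P(1))\|u\|_{H^2}+o_P(1).$$
As $\|u\|_{H^2}\le C(\|u\|_{C^1}+\|u''\|)$ and $\theta$ is arbitrary, $\|u\|_{C^1}=o_P(1)$.

(b) Restrict $n$ to a subsequence along which $J=J_n\to\infty$. For each $j$, only finitely many $n$ satisfy $\sqrt{J_n}\le j$. We can thus choose decreasing numbers $0<c_j\le e^{-j}/8$ with $c_j\le1/n$ whenever $j\ge\sqrt{J_n}$. The density
$$f(z,w)=1+\sum_{j\ge1}c_je_j(z)e_j(w_1)$$
is positive and analytic, with uniform marginals. Its operator $T$ is injective, with singular values $1,c_1,c_2,\dots$, so (3.3) holds. Theorem 3.1(a) applies along the subsequence. $\square$

**Proof of Theorem 4.2.** Assumption 4.1 implies Assumption 3.2 and $s_j\le Cj^{-\alpha}$. If $\lambda/\lambda^*\to0$, then $J^{2\alpha+1}/n\to\infty$, so Theorem 3.1 applies.

Suppose that $\lambda/\lambda^*\to\infty$, that is, $J^\alpha\delta\to0$. By Theorem 4.1(a) and a subsequence argument, we may assume $J\to\infty$. Write $\hat x=(u,v)$. Sobolev interpolation gives $\|u\|_{1/2}+\|v\|_{1/2}\le CJ^{1/2}|\hat x|$.

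Let $P_k$ project on $e_0,\dots,e_{k-1}$. Then $\|(I-P_k)T\|=\|T^*(I-P_k)\|\le Ck^{-\alpha}$. For integers $k,l\ge1$,
$$\|u\|\le l^\alpha\|u\|_{-\alpha}+l^{-1/2}\|u\|_{1/2}\le Cl^\alpha\|P_kTu\|+C\big\{(l/k)^\alpha+(J/l)^{1/2}\big\}|\hat x|.$$
Take $l=\lceil LJ\rceil$ and $k=\lceil L^2J\rceil$ for a fixed $L>1$. Every $\psi$ in the range of $P_k$ satisfies $|(0,\psi)|\le C_L\|\psi\|$, so $\|P_kTu\|\le C_L\delta|A\hat x|$. The same argument applies to $v$, with $T^*$ in place of $T$. Thus
$$\|u\|+\|v\|\le C_LJ^\alpha\delta\,|A\hat x|+C(L^{-\alpha}+L^{-1/2})|\hat x|.$$
By (2.2) and Lemma C.2(a), $|A\hat x|=O_P(1)(1+|\hat x|)$. As $L$ is arbitrary, $\|u\|+\|v\|=o_P(1)(1+|\hat x|)$. Skew-symmetry of the $U_i$ gives
$$|\hat x|^2=\hat x^\top(\zeta+\zeta_0)+\|u\|^2+\|v\|^2.$$
Hence $|\hat x|=O_P(1)$ and $\|u\|=o_P(1)$. $\square$

**Proof of Theorem 4.3.** Fix $L>0$. We show that the event $\mathcal E=\{\|\hat g\|\le L\}$ has probability tending to zero.

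*On $\mathcal E$, most residuals are small.* By (2.1), $\rho(W_i)$ equals $n\lambda$ times the jump of $\hat g'''$ at $Z_i$. Between consecutive values of $W$ we have $\rho''=c^2\rho$. The jump of $\rho'$ at $W_i$ is $-2c\,\omega(0)(Y_i-\hat g(Z_i))/n$.

Fix $\eta\in(0,1)$. Call $i$ *regular* if two conditions hold:

- the two spacings adjacent to $Z_i$ and the two adjacent to $W_i$ exist and have length at least $\eta/n$;
- the integral of $\hat g^2$ over each spacing adjacent to $Z_i$ is at most $1/(\eta n)$.

The expected number of indices violating the first condition is at most $C\eta n+4$. On $\mathcal E$, at most $2\eta L^2n$ indices violate the second.

A cubic on an interval $I$ satisfies $|g'''|\le C|I|^{-7/2}\|g\|_{L^2(I)}$. So $|\rho(W_i)|\le C\eta^{-4}n^4\lambda$ for regular $i$. If $i$ and its two neighbours in the ordering by $W$ are regular, the differential equation bounds both one-sided derivatives of $\rho$ at $W_i$ by $C\eta^{-5}n^5\lambda$. Therefore
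$$|Y_i-\hat g(Z_i)|\le C\eta^{-5}n^6\lambda\to0.$$
As $\eta$ is arbitrary, on $\mathcal E$ only $o_P(n)$ residuals exceed any given positive number in absolute value.

*Small residuals force a large norm.* The outcome $Y$ is not a function of $Z$, since completeness would then give $\varepsilon=0$. So there are $y_1<y_2$, $c_0>0$ and a set $\mathcal Z$ of positive measure on which both $P(Y\le y_1|Z)$ and $P(Y\ge y_2|Z)$ exceed $c_0$.

Fix $\theta\in(0,1/3)$ and cut $[0,1]$ into $n$ equal cells. Call a cell *steep* if it contains exactly two observations, both in its middle third and within $\theta/n$ of each other, one with $Y\le y_1$ and one with $Y\ge y_2$.

Cell averages of $1_{\mathcal Z}$ converge to $1_{\mathcal Z}$ in $L^1$. For large $n$, at least $n|\mathcal Z|/2$ cells therefore have 99% or more of their length in $\mathcal Z$. In each of them, the admissible pairs of positions in $\mathcal Z^2$ have area at least $\theta/(4n^2)$. Such a cell is thus steep with probability at least a constant times $\theta$. Changing one observation alters the number of steep cells by at most two, so this number has variance $O(n)$. With probability tending to one, it exceeds $c_1\theta n$, where $c_1>0$ does not depend on $\theta$.

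Consider a steep cell with knots $z<z'$ and both residuals at most $(y_2-y_1)/4$ in absolute value. Let $B^2$ be $n$ times the integral of $\hat g^2$ over the cell. The parts of the cell to the left of $z$ and to the right of $z'$ have length at least $1/(3n)$, and $\hat g$ is a cubic on each. So $|\hat g'|\le CBn$ and $|\hat g''|\le CBn^2$ at both knots. As $\hat g''$ is linear on $[z,z']$, we get $|\hat g'|\le CBn$ on that interval. Hence
$$(y_2-y_1)/2\le|\hat g(z')-\hat g(z)|\le CB\theta.$$
Summing over these cells gives $L^2\ge c_2/\theta$ on $\mathcal E$, outside an event of vanishing probability, with $c_2>0$ independent of $\theta$. This is false for small $\theta$. $\square$

## Appendix C: Auxiliary lemmas

**Lemma C.1.** *Let Assumption 2.1 hold and $J\to\infty$. Let $\tau,\tau'$ be positive continuous functions, and $R=(D+S_1[\tau]+S_2[\tau'])^{-1}$. Then, in $L^1$, as functions of $z$ and of $w$,*
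$$a^\top Ra\to F_1(\tau),\qquad a^\top RS_1[\tau]Ra\to\tfrac34F_1(\tau),$$
$$b^\top Rb\to F_2(\tau'),\qquad b^\top RS_2[\tau']Rb\to\tfrac{\beta-1}\beta F_2(\tau').$$
*Moreover, $|a(z)|$ and $|b(w)|$ are bounded away from zero, uniformly in $z$, $w$ and $J\ge1$.*

**Proof.** We have
$$b(w)^\top Rb(w)=\sup_{v\ne0}\frac{v(w)^2}{J\int\tau'v^2+c_\omega J^{1-\beta}\|v\|_\omega^2}.$$
Take $v=\chi(J^{1/p}(\cdot-w))$ for a Schwartz function $\chi$. The upper limit of the denominator is at most $(2\pi)^{-p}\int(\tau'(w)+|s|^{p\beta})|\tilde\chi(s)|^2ds$. Optimizing over $\chi$ gives
$$\liminf b(w)^\top Rb(w)\ge F_2(\tau'(w))\quad\text{for every }w.\tag{C.1}$$
For a fixed $\chi$, the denominator is bounded uniformly in $w$ and $J\ge1$. With $\tau=\tau'=1$, so that $R=I$, this gives the lower bound on $|b(w)|$.

Let $\mu_j$ be the eigenvalues of the kernel $\sqrt{\tau'(w)}\,\omega(w-w')\sqrt{\tau'(w')}$ on the cube. By Widom (1963), the number of $\mu_j$ exceeding $t$ is asymptotic, as $t\downarrow0$, to
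$$(2\pi)^{-p}\operatorname{vol}\big\{(w,s)\in[0,1]^p\times\mathbb R^p:\ c_\omega\tau'(w)|s|^{-p\beta}>t\big\}.$$
In particular $\mu_j\asymp j^{-\beta}$, and dominated convergence gives
$$\int\tau'(w)\,b(w)^\top Rb(w)\,dw=\frac1J\sum_j\frac{\mu_j}{\mu_j+c_\omega J^{-\beta}}\to\int\tau'F_2(\tau').$$
By (C.1), the positive part of $F_2(\tau')-b^\top Rb$ tends to zero in $L^1$. With the last display, this proves that $b^\top Rb\to F_2(\tau')$ in $L^1$.

Now replace $\tau'$ by $t\tau'$. Then $b^\top Rb$ is a convex function of $t>0$, with derivative $-b^\top RS_2[\tau']Rb$ at $t=1$. For each $t$ it converges in $L^1$ to $t^{-(\beta-1)/\beta}F_2(\tau')$. Bounding the derivative between left and right difference quotients gives the second limit for $b$.

The proof for $a$ is the same, using the eigenvalues $\nu_j$ of $\|u''\|^2$ relative to $\int\tau u^2$. They satisfy Weyl's formula $\nu_j\sim(\pi j/\int\tau^{1/4})^4$. To see this, bracket $\tau$ by step functions. Up to finitely many linear conditions, which shift $j$ by a bounded amount, the eigenfunctions on each step are sines. $\square$

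The next lemma uses the spectrum universality theorem of Brailovskaya and van Handel (2024), which reads as follows. Let $X$ be a self-adjoint $d\times d$ matrix, equal to a deterministic matrix plus a sum of independent centered self-adjoint matrices of norm at most $\varrho$. Let $X'$ be an independent Gaussian matrix whose entries have the same means and covariances. Put
$$\varsigma^2=\|E(X-EX)^2\|,\qquad\varsigma_*^2=\sup_{|q|=|q'|=1}E|\langle q',(X-EX)q\rangle|^2.$$
For a universal $C$ and all $t\ge0$, with probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most
$$C\big(\varsigma_*t^{1/2}+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t\big).\tag{C.2}$$

**Lemma C.2.** *Let Assumptions 2.1 and 3.1 and condition (3.2) hold. There is a constant $C$ such that, with probability tending to one, (a) $\|N\|\le C$; and (b) if (3.3) also holds, $H$ is invertible with $\|H^{-1}\|\le C$.*

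**Proof.** *Truncation.* The eigenvalues of $S$ are $(1+J^{-4}\nu_j)^{-1}$ and $(1+c_\omega J^{-\beta}/\mu_j)^{-1}$, with $\nu_j,\mu_j$ as above for unit weights. So there is $d\le J^C$ such that the projection $\Pi_d$ on the $d$ leading eigenvectors satisfies $\operatorname{tr}((I-\Pi_d)S)\to0$. In Hilbert–Schmidt norm,
$$E\|(I-\Pi_d)N\|_{HS}^2\le nE\|(I-\Pi_d)U\|_{HS}^2\le C\operatorname{tr}((I-\Pi_d)S)\to0.\tag{C.3}$$
As $N$ is skew-symmetric, $\|N-N_d\|=o_P(1)$, where $N_d=\Pi_dN\Pi_d$.

*Gaussian upper bound.* Let $\Gamma$ be a centered Gaussian matrix with the covariance of $N_d$. Since $f$ is bounded, every $d\times d$ matrix $K$ satisfies
$$\operatorname{Var}(\operatorname{tr}K^\top\Gamma)\le JE(b^\top Ka-a^\top Kb)^2\le CJ^{-1}\|S^{1/2}KS^{1/2}\|_{HS}^2.$$
The covariance of $\Gamma$ is thus dominated by that of $CJ^{-1/2}S^{1/2}\Xi S^{1/2}$, where $\Xi$ is $d\times d$ with independent standard normal entries. The inequalities of Jensen and Chevet give $E\|\Gamma\|\le CJ^{-1/2}(\operatorname{tr}S)^{1/2}\le C$. By (A.2) and Gaussian concentration, $\|\Gamma\|\le C_1$ with probability tending to one.

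*Gaussian lower bound.* Assume (3.3). For $\theta\in(0,1/2)$, let $\mathcal L$ be spanned by the eigenvectors of $D$ with eigenvalue below $\theta$. Then
$$\dim\mathcal L\le2+C(\theta^{1/4}+\theta^{1/\beta})J,$$
and $\mathcal L$ lies in the range of $\Pi_d$ for large $n$. Let $\Pi$ project on the vectors in that range that are orthogonal to the range of $A_0$.

Let $y=(u,v)\in\mathcal L$ be a unit vector. Since $a^\top b=0$ and $\|A\|\le C/\delta$, Lemma C.1 gives
$$E|Ny|^2=E\big[u(Z)^2|b|^2+v(W)^2|a|^2\big]-|Ay|^2/n\ge c\,y^\top Sy-C/J\ge c/2-C/J.$$
Replacing $N$ by $\Pi N$ lowers this by $o(1)$, uniformly in $y$. This follows from (C.3), (A.2) and $\operatorname{rank}(\Pi_d-\Pi)=o(J)$. So $E|\Pi\Gamma y|^2$ is bounded away from zero, while the covariance of $\Pi\Gamma y$ has norm at most $C/J$. Gaussian concentration gives
$$P(|\Pi\Gamma y|\le3c_1)\le e^{-c_2J}$$
for large $n$, with $c_1,c_2>0$ independent of $\theta$. Fix $\theta$ so small that the unit sphere of $\mathcal L$ has a $(c_1/C_1)$-net with at most $e^{c_2J/2}$ points. With probability tending to one, $|\Pi\Gamma y|\ge2c_1|y|$ for all $y\in\mathcal L$.

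*Transfer.* Apply (C.2) to
$$X=\begin{pmatrix}I&B^\top\\B&-I\end{pmatrix},$$
first with $B=N_d$, then with $B=\Pi N$ restricted to $\mathcal L$. The positive eigenvalues of $X$ are the square roots of those of $I+B^\top B$, and the other eigenvalues are at most $-1$. By (A.2), $\varsigma\le C$, $\varsigma_*\le CJ^{-1/2}$ and $\varrho\le C\delta$. With $t=2\log(2d)=O(\log J)$, the bound (C.2) tends to zero under (3.2). The extreme eigenvalues of $B^\top B$ are therefore within $o_P(1)$ of their Gaussian counterparts. This proves (a), and shows that with probability tending to one
$$|\Pi Ny|\ge c_1|y|\quad\text{for all }y\in\mathcal L.$$

*Conclusion.* On these events, suppose that $|x|=1$ and $|Hx|\le t$. By skew-symmetry, $x^\top Dx=x^\top Hx\le t$. So $|Dx|\le\sqrt t$, and the projection $y$ of $x$ on $\mathcal L$ satisfies $|x-y|\le\sqrt{t/\theta}$. Since $\Pi A_0=0$,
$$\Pi Ny=\Pi\{Hx-Dx-A_1x-N(x-y)\}.$$
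Therefore
$$c_1\big(1-\sqrt{t/\theta}\big)\le t+\sqrt t+o(1)+C\sqrt{t/\theta}.$$
This is impossible for a small fixed $t>0$ and large $n$. Hence $|Hx|\ge t|x|$ for all $x$. As $H-I$ is compact, $H$ is invertible with $\|H^{-1}\|\le1/t$. $\square$
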